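# A short proof of the Abelian theorem for affine stochastic volatility models, with a corrected remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belomestny and Panov related the decay of the characteristic function of stationary increments in an affine stochastic volatility model to the Blumenthal-Getoor indexes of the driving Lévy processes, assuming power-type expansions of the Lévy tails at zero. We give a short proof that covers Heston-like and Barndorff-Nielsen-Shephard-like models in one computation. The theorem as printed in their 2011 discussion paper needs corrections. In the Heston-like case the diffusion must be nondegenerate. When the two jump contributions have the same order, a condition on their dependence is needed, and we assume independence. The exponent of the remainder also has to be amended. We prove the corrected theorem, show that neither added condition can be omitted, and show that our exponent is optimal.

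*Keywords:* affine stochastic volatility model, Abelian theorem, Blumenthal-Getoor index, Riccati equation

## 1 Introduction

We work with the affine stochastic volatility model

$$dX_t=(a_X+b_XV_{t-})\,dt+\sqrt{V_{t-}}\,dW_{1,t}+dZ_{1,t},\tag{1}$$

$$dV_t=(a_V-b_VV_{t-})\,dt+a_V\sigma\sqrt{V_{t-}}\,dW_{2,t}+dZ_{2,t},\tag{2}$$

where $a_V,\sigma\ge0$ and the Brownian motions $W_1,W_2$ have correlation $\rho$. The pair $Z=(Z_1,Z_2)$ is a pure jump Lévy process with Lévy measure $\nu$ on $\mathbb R\times\mathbb R_+$, and $Z_2$ is the sum of its jumps. As usual, $W$, $Z$ and $V_0$ are independent. The case $a_V>0$ extends the model of Heston, 1993, and the case $a_V=0$ is of the type introduced by Barndorff-Nielsen and Shephard, 2001.

Fix $\Delta>0$ and let $\phi_\Delta$ be the characteristic function of $X_\Delta-X_0$ when $V$ is stationary. The main result of Belomestny and Panov, 2011 (Theorem 2.1 there; we write BP for this paper) is the representation

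$$\log|\phi_\Delta(u)|=-\tau_1u-\tau_2u^\alpha(1+r(u)),\qquad |r(u)|\le\tau_3u^{-\varkappa},\quad u>1,\tag{3}$$

in which $\alpha$ is determined by the Blumenthal-Getoor indexes of $Z_1$ and $Z_2$. BP solve the underlying Riccati equation in closed form and expand the cases $a_V=0$ and $a_V>0$ separately. They rely on three lemmas about oscillatory integrals, with two parameters growing in several regimes. The last of these lemmas is proved only for independent $Z_1,Z_2$. We know of no other proof. All our comments refer to the 2011 text, which we have not compared with the journal version (Belomestny and Panov, 2013).

Our argument rests on one observation. The quantity $\log|\phi_\Delta(u)|$ is an $L^1$-Lipschitz functional of a single Riccati trajectory on $(0,\infty)$. Up to $O(\log u)$ in $L^1$, this trajectory is a complex number depending on $u$ times a fixed function of time. After this replacement, only two elementary one-dimensional Abelian estimates are needed.

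The printed statement is false in its full generality, so we prove a corrected one. It has the same $\alpha$ and weaker moment and parameter assumptions. It excludes a degenerate diffusion when $a_V>0$, and it requires independent jumps in one borderline case. Under these two conditions it implies the printed exponent $\varkappa$ for exactly those values of the tail exponents for which that exponent is valid.

Several ingredients come from earlier work. Like BP, we start from the transform formula of Duffie, Filipović and Schachermayer, 2003, and write Lévy exponents as integrals of tails. The latter device is classical; see Pitman, 1968. The limiting slope of the Heston Riccati solution is known from numerical option pricing (Kahl and Jäckel, 2005). Logarithmic estimates for integrated Riccati solutions are used by Filipović, Mayerhofer and Schneider, 2013, and by Friesen, Jin, Kremer and Rüdiger, 2020, to bound affine characteristic functions from above.

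Section 2 states the theorem and compares it with the printed version. Section 3 explains why the corrections are needed, and Section 4 concludes. The proofs are in Section 5, and the two Abelian estimates are in Section 6. The proof of the theorem consists of Sections 5.1 and 6 only.

## 2 Abelian theorem

Let $\nu_1,\nu_2$ be the Lévy measures of $Z_1,Z_2$. The tail assumptions are those of BP: as $\varepsilon\to+0$,

**(AN1)** $\quad\varepsilon^{\gamma_1}\,\nu_1(|x|>\varepsilon)=\beta_{0,1}+\beta_{1,1}\varepsilon^{\chi_1}(1+O(\varepsilon))$,

**(AN2)** $\quad\varepsilon^{\gamma_2}\,\nu_2(y>\varepsilon)=\beta_{0,2}+\beta_{1,2}\varepsilon^{\chi_2}(1+O(\varepsilon))$,

with $0<\gamma_j\le1$, $\beta_{0,j}>0$ and $\chi_j>0$. Since $Z_2$ is increasing, $\int_0^1y\,\nu_2(dy)<\infty$, so in fact $\gamma_2<1$. We also assume

**(AE)** $\quad b_V>0$,

**(AM)** $\quad\mu:=\int y\,\nu_2(dy)<\infty$.

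BP require in addition $a_V\sigma^2<2$ and a moment of order greater than two. Under (AE) and (AM), $V$ has a unique invariant law (Keller-Ressel and Mijatović, 2012, Theorem 2.6 and Corollary 2.8), which we take as the law of $V_0$.

Put $m=1$ if $a_V>0$ and $m=2$ if $a_V=0$. The two conditions missing from BP are the following.

**(AD)** If $a_V>0$, then $\sigma>0$ and $|\rho|<1$.

**(AI)** If $\gamma_1=m\gamma_2$, then $Z_1$ and $Z_2$ are independent.

Finally, set

$$\chi_1^*=\chi_1\wedge\frac{\gamma_1(1+\chi_1)}{2+\chi_1}.$$

**Theorem 2.1.** *Under (AN1), (AN2), (AE), (AM), (AD) and (AI), the representation (3) holds with $\tau_2>0$, $\tau_3<\infty$,*

$$\alpha=\max\{\gamma_1,m\gamma_2\},\qquad \tau_1=\begin{cases}\Delta\sqrt{1-\rho^2}/\sigma>0,&a_V>0,\\ 0,&a_V=0,\end{cases}$$

*and*

$$\varkappa=\begin{cases}(m\gamma_2-\gamma_1)\wedge m\chi_2,&\gamma_1<m\gamma_2,\\ (\gamma_1-m\gamma_2)\wedge\chi_1^*,&\gamma_1>m\gamma_2,\\ \chi_1^*\wedge m\chi_2,&\gamma_1=m\gamma_2.\end{cases}\tag{4}$$

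**Discussion** The proof gives $\tau_2$ explicitly. The dependence between $Z_1$ and $Z_2$ is arbitrary when $\gamma_1\ne m\gamma_2$. The exponents printed in BP are as follows.

| | $\gamma_1<m\gamma_2$ | $\gamma_1>m\gamma_2$ | $\gamma_1=m\gamma_2$ |
|---|---|---|---|
| $a_V>0$ | $(\gamma_2-\gamma_1)\wedge\chi_1$ | $(\gamma_1-\gamma_2)\wedge\chi_2$ | $\chi_1\wedge\chi_2$ |
| $a_V=0$ | $(2\gamma_2-\gamma_1)\wedge2\chi_2\wedge1$ | $(\gamma_1-2\gamma_2)\wedge\chi_1$ | $\chi_1\wedge2\chi_2\wedge1$ |

They differ from (4) in three ways. In the first two entries for $a_V>0$, the indexes of $\chi_1$ and $\chi_2$ are interchanged. The cap at $1$ is unnecessary. Finally, $\chi_1$ has to be replaced by $\chi_1^*$, which changes nothing when $\chi_1\le\gamma_1/2$.

## 3 Necessity of the corrections

**Proposition 3.1.** *Fix $\Delta$, coefficients of (1)-(2) satisfying (AE) and (AD), and exponents $\gamma_1\in(0,1]$, $\gamma_2\in(0,1)$, $\chi_1,\chi_2>0$. Let $\varkappa'$ exceed the number in (4). Then there are independent $Z_1,Z_2$, with compactly supported Lévy measures satisfying (AN1) and (AN2), for which the conclusion of Theorem 2.1 fails with $\varkappa'$ in place of $\varkappa$.*

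**Proposition 3.2.** *Assume (AN1), (AN2), (AE) and (AM).*

1. *If $a_V>0$ and $\sigma=0$, then $\log|\phi_\Delta(u)|\le-cu^2$ for some $c>0$.*
2. *If $a_V>0$, $\sigma>0$, $|\rho|=1$ and $\gamma_1<1$, then $\log|\phi_\Delta(u)|=o(u)$.*
3. *Suppose that (AD) holds, $\rho=b_X=0$ and $\gamma_1=m\gamma_2$. Then $\nu$ can be chosen, with compact support, so that $u^{-\alpha}(\log|\phi_\Delta(u)|+\tau_1u)$ has no limit as $u\to\infty$. Here $\alpha$ and $\tau_1$ are as in Theorem 2.1.*

**Discussion** All these examples can be chosen within the assumptions of BP. Parts 1 and 3 of Proposition 3.2 contradict (3) with the stated $\alpha$, and part 2 contradicts $\tau_1>0$.

By Proposition 3.1, an entry of the table is valid for all models with the given exponents that satisfy (AD) and (AI) if and only if it does not exceed (4). In that case it follows from Theorem 2.1. For example, if $a_V=0$, $\gamma_1=0.9$, $\gamma_2=0.1$ and $\chi_1=0.8$, the printed value is $0.7$, whereas the best possible one is $81/140<0.58$.

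## 4 Conclusion

Under (AD) and (AI), the representation of Belomestny and Panov holds with their index $\alpha$ and with the optimal remainder exponent (4). The two types of model differ in the proof only through the shape of one Riccati trajectory. We have not re-examined the statistical results of BP; wherever they use the value of $\varkappa$, the value (4) should be taken.

## 5 Proofs

Write $b=b_V$, $\xi=a_V\sigma$, $k(t)=(1-e^{-bt})/b$ and $f(u)=-\log|\phi_\Delta(u)|$. Unless stated otherwise, asymptotic relations refer to $u\to+\infty$. For real $u$ and $\operatorname{Re}z\ge0$, define

$$H(u,z)=\int\big(1-\operatorname{Re}e^{\mathrm iux-zy}\big)\,\nu(dx,dy),$$

$$P(u)=\int(1-\cos ux)\,\nu_1(dx),\qquad \Phi(z)=\int(1-e^{-zy})\,\nu_2(dy).$$

Since $|e^{-zy}-e^{-z'y}|\le y|z-z'|$ on the right half-plane,

$$|H(u,z)-H(u,z')|\le\mu|z-z'|\quad\text{for every }u.\tag{5}$$

We use the affine transform formula (Duffie, Filipović and Schachermayer, 2003, Theorem 2.7), which for (1)-(2) reads as follows. Let $\Psi(u,z)$ be the Lévy-Khintchine exponent in $\mathbb Ee^{\mathrm iuZ_{1,t}-zZ_{2,t}}=e^{-t\Psi(u,z)}$, so that $\operatorname{Re}\Psi=H$. Put

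$$R(u,z)=\tfrac12u^2-\mathrm ib_Xu-(b-\mathrm i\rho\xi u)z-\tfrac12\xi^2z^2 .$$

If $\operatorname{Re}z\ge0$, the solution of $g'=R(u,g)$, $g(0)=z$, exists for all positive times, satisfies $\operatorname{Re}g\ge0$, and

$$\mathbb E\big[e^{\mathrm iu(X_t-X_0)-zV_t}\,\big|\,V_0\big]=\exp\Big\{\mathrm ia_Xut-g(t)V_0-\int_0^t\big[a_Vg(s)+\Psi(u,g(s))\big]ds\Big\}.\tag{6}$$

### 5.1 Proof of Theorem 2.1

**1. An exact formula.** Let $u_s=u$ for $s\le\Delta$ and $u_s=0$ for $s>\Delta$. Let $g$ be the continuous solution of $g'(s)=R(u_s,g(s))$ with $g(0)=0$. Differentiation shows that

$$g(\Delta+t)=\frac{g(\Delta)\,k'(t)}{1+\frac12\xi^2g(\Delta)\,k(t)},\qquad t\ge0.\tag{7}$$

The denominator has real part at least $1$, so $g$ decays exponentially.

Apply (6) with $z=0$ and $t=\Delta$, and take expectations. This produces the factor $\mathbb Ee^{-g(\Delta)V_0}$, which by stationarity equals $\mathbb Ee^{-g(\Delta)V_T}$ for every $T$. Apply (6) to the latter with $u=0$, and let $T\to\infty$. Since $\mathbb Ee^{-g(\Delta+T)V_0}\to1$, we obtain

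$$f(u)=\int_0^\infty\big[a_V\operatorname{Re}g(s)+H(u_s,g(s))\big]\,ds.\tag{8}$$

The integral converges by (5). In particular, $\phi_\Delta$ has no zeros.

**2. The shape of $g$.** Define a number $\zeta=\zeta(u)$ and a function $K$, not depending on $u$, by

$$\begin{aligned}
a_V=0:&\qquad \zeta=\tfrac12u^2-\mathrm ib_Xu, &&K(s)=k(s\wedge\Delta)\,e^{-b(s-\Delta)_+};\\
a_V>0:&\qquad \zeta=\big(\sqrt{1-\rho^2}+\mathrm i\rho\big)u/\xi, &&K(s)=\mathbf 1_{[0,\Delta]}(s).
\end{aligned}$$

In both cases $|\zeta|=O(u^m)$ and $|\operatorname{Im}\zeta|/\operatorname{Re}\zeta=O(u^{1-m})$. Also, $K$ is bounded and $\int_0^\infty K^p\,ds<\infty$ for every $p>0$. We claim that

$$\int_0^\infty|g(s)-\zeta K(s)|\,ds=O(\log u).\tag{9}$$

If $a_V=0$, the equation for $g$ is linear and $g=\zeta K$.

If $a_V>0$, factor $R(u,z)=-\frac12\xi^2(z-g_+)(z-g_-)$, where

$$g_\pm=\frac{\mathrm i\rho\xi u-b\pm\lambda}{\xi^2},\qquad \lambda^2=(b-\mathrm i\rho\xi u)^2+\xi^2(u^2-2\mathrm ib_Xu),\qquad\operatorname{Re}\lambda\ge0.$$

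Since $\lambda^2=\xi^2(1-\rho^2)u^2+O(u)$, condition (AD) gives $g_+=\zeta+O(1)$ and $\operatorname{Re}g_-\le-cu$ for large $u$, with some $c>0$. Reading the Riccati equation as a linear equation for $g-g_+$, we get

$$g(s)-g_+=-g_+\exp\Big\{-\tfrac12\xi^2\int_0^s(g(t)-g_-)\,dt\Big\},\qquad s\le\Delta.\tag{10}$$

Because $\operatorname{Re}g\ge0$, it follows that $|g(s)-g_+|\le|g_+|e^{-c\xi^2us/2}$. Hence $\int_0^\Delta|g-\zeta|\,ds=O(1)$ and $g(\Delta)=O(u)$. Next, $|1+w|\ge(1+|w|)/2$ for $\operatorname{Re}w\ge0$, so (7) gives

$$\int_\Delta^\infty|g|\,ds\le\int_0^\infty\frac{2|g(\Delta)|\,k'(t)\,dt}{1+\frac12\xi^2|g(\Delta)|\,k(t)}=\frac4{\xi^2}\log\Big(1+\frac{\xi^2|g(\Delta)|}{2b}\Big)=O(\log u).\tag{11}$$

This proves (9).

**3. Separating the two sources of jumps.** We have $H(u,z)=P(u)+\operatorname{Re}\Phi(z)-D(u,z)$, where

$$D(u,z)=\int(1-\cos ux)(1-\operatorname{Re}e^{-zy})\,d\nu-\int\sin(ux)\operatorname{Im}e^{-zy}\,d\nu .$$

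By (5) and (9), we may replace $g$ by $\zeta K$ in (8) at a cost of $O(\log u)$. Since $a_V\operatorname{Re}\zeta\int_0^\infty K\,ds=\tau_1u$, this yields

$$f(u)=\tau_1u+\Delta P(u)+\int_0^\infty\operatorname{Re}\Phi(\zeta K(s))\,ds-\int_0^\Delta D(u,\zeta K(s))\,ds+O(\log u).\tag{12}$$

If $Z_1$ and $Z_2$ are independent, they have no common jumps. Then $\nu$ is carried by the axes and $D=0$. In general, uniformly for $z=\zeta K(s)$ with $0<s\le\Delta$,

$$D(u,z)=O(u^{\gamma_1\wedge m\gamma_2}).\tag{13}$$

Indeed, the first integral in $D$ lies between $0$ and $2\min\{P(u),\operatorname{Re}\Phi(z)\}$, which has this order by Lemmas 6.1 and 6.2. Using $te^{-t}\le1-e^{-t}$, the second integral is bounded in modulus by

$$\int|\operatorname{Im}z|\,y\,e^{-y\operatorname{Re}z}\,\nu_2(dy)\le\frac{|\operatorname{Im}z|}{\operatorname{Re}z}\,\Phi(\operatorname{Re}z)=O(u^{m\gamma_2+1-m}).$$

The last exponent is at most $1\wedge m\gamma_2$, which settles the case $\gamma_1=1$. If $\gamma_1<1$, the second integral is also bounded by

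$$\int(1\wedge u|x|)\,\nu_1(dx)=u\int_0^{1/u}\nu_1(|x|>t)\,dt=O(u^{\gamma_1}).$$

This proves (13).

**4. The leading terms.** Put $\eta=\alpha-\varkappa$. By (4), $\eta$ is the largest of the numbers

$$\gamma_1-\chi_1,\qquad\frac{\gamma_1}{2+\chi_1},\qquad m(\gamma_2-\chi_2),\qquad \gamma_1\wedge m\gamma_2,\tag{14}$$

where the last one is omitted if $\gamma_1=m\gamma_2$. In particular $\eta>0$. By (13) and (AI), the last two terms of (12) are $O(u^\eta)$. Lemma 6.2 gives

$$\Delta P(u)=A_1u^{\gamma_1}+O(u^\eta),\qquad A_1=\Delta\beta_{0,1}d(\gamma_1)>0.$$

We have $\operatorname{Re}(\zeta^{\gamma_2})=c_0u^{m\gamma_2}+O(1)$, where $c_0=2^{-\gamma_2}$ if $a_V=0$, and $c_0=\xi^{-\gamma_2}\cos(\gamma_2\arcsin\rho)$ if $a_V>0$. Apply Lemma 6.1 with $z=\zeta K(s)$ and $p=\gamma_2\wedge(\eta/m)$, and integrate over $s$:

$$\int_0^\infty\operatorname{Re}\Phi(\zeta K)\,ds=A_2u^{m\gamma_2}+O(u^\eta),\qquad A_2=c_0\beta_{0,2}\Gamma(1-\gamma_2)\int_0^\infty K^{\gamma_2}ds>0.\tag{15}$$

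Therefore $f(u)=\tau_1u+\tau_2u^\alpha+O(u^{\alpha-\varkappa})$, where $\tau_2$ equals $A_1$, $A_2$ or $A_1+A_2$ according as $\gamma_1$ is greater than, less than or equal to $m\gamma_2$. Since $\phi_\Delta$ is continuous and has no zeros, $f$ is bounded on compact intervals. The bound on $r$ thus extends to all $u>1$. $\square$

### 5.2 Proof of Proposition 3.1

For independent $Z_1,Z_2$, formula (8) reads

$$f(u)=a_V\int_0^\infty\operatorname{Re}g\,ds+\Delta P(u)+\int_0^\infty\operatorname{Re}\Phi(g)\,ds,$$

and $g$ does not depend on $\nu$. It suffices to find two admissible models whose functions $f$ differ by a quantity that is $O(u^\eta)$ but not $o(u^\eta)$. Indeed, suppose that both satisfied (3) with $\varkappa'$. Their difference would be $c_1u+c_2u^\alpha+o(u^\eta)$, with $c_1=0$ if $a_V=0$ and with $\alpha\le1$ if $a_V>0$. As $\eta<\alpha$, the bound $O(u^\eta)$ forces $c_1u+c_2u^\alpha\equiv0$, a contradiction.

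Start from compactly supported measures $\nu_j$ on $(0,\infty)$ whose tails equal $\varepsilon^{-\gamma_j}(1+\varepsilon^{\chi_j})$ for small $\varepsilon$. Let $S_\theta$ be the measure on $(0,1]$ with tail $\varepsilon^{-\theta}$ for $\varepsilon<1$. We go through the list (14).

**Case $\eta\in\{\gamma_1,\gamma_1-\chi_1\}$.** Add $S_\eta$ to $\nu_1$. This preserves (AN1). By Lemma 6.2, it changes $f$ by $(\Delta d(\eta)+o(1))u^\eta$.

**Case $\eta\in\{m\gamma_2,m(\gamma_2-\chi_2)\}$.** Add $S_{\eta/m}$ to $\nu_2$. This preserves (AN2). Apply (9) and the computation (15) to $S_{\eta/m}$, with a small $p$. They show that $f$ changes by $(c+o(1))u^\eta$ with $c>0$.

**Case $\eta=\gamma_1/(2+\chi_1)$.** Put $\delta_n=2^{-n^2}$ and $h_n=\delta_n^{2+\chi_1}$. For all large $n$, move the mass of $\nu_1$ in the block $(\delta_n,2\delta_n]$ to the nearest points of $h_n\mathbb Z$, and call the result $\nu_1'$. Define $\nu_1''$ in the same way with $h_n(\mathbb Z+\frac12)$.

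A point $x$ moves by at most $x^{2+\chi_1}/2$. If $G$ denotes the tail of $\nu_1$, both new tails therefore lie between $G(\varepsilon+\varepsilon^{2+\chi_1})$ and $G(\varepsilon-\varepsilon^{2+\chi_1})$ for small $\varepsilon$. So they equal $G(\varepsilon)+O(\varepsilon^{1+\chi_1-\gamma_1})$, and (AN1) holds with the same constants. By Lemma 6.2, the corresponding functions $P',P''$ satisfy $P''-P'=O(u^\eta)$.

At $u=2\pi/h_n$, the $n$-th block contributes

$$2\nu_1((\delta_n,2\delta_n])\sim2(1-2^{-\gamma_1})\delta_n^{-\gamma_1}$$

to $P''-P'$. The other blocks contribute, in absolute value, at most

$$2G(\delta_{n-1})+\frac{2\pi}{h_n}\sum_{j>n}h_jG(\delta_j)=o(\delta_n^{-\gamma_1}).$$

Since $\delta_n^{-\gamma_1}=(u/2\pi)^\eta$, the difference is not $o(u^\eta)$. $\square$

### 5.3 Proof of Proposition 3.2

Formula (8) was derived without (AD) and (AI), and both of its integrands are nonnegative.

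**1.** Here $\xi=0$, so $\operatorname{Re}g(s)=u^2k(s)/2$ on $[0,\Delta]$. Thus $f(u)\ge\frac12a_Vu^2\int_0^\Delta k\,ds$.

**2.** Now $\lambda^2=O(u)$, so $\operatorname{Re}g_+=O(\sqrt u)$ and $g_\pm=O(u)$. Moreover $\operatorname{Re}g_-\le-b/\xi^2$. By (10), $g=O(u)$ uniformly on $[0,\Delta]$. Hence (11) holds, and the interval $(\Delta,\infty)$ contributes $O(\log u)$ to (8).

Interchanging the roots in (10) gives

$$\frac b{\xi^2}\le|g(\Delta)-g_-|=|g_-|\exp\Big\{-\tfrac12\xi^2\int_0^\Delta\operatorname{Re}(g-g_+)\,ds\Big\},$$

whence $\int_0^\Delta\operatorname{Re}g\,ds=O(\sqrt u)$. Finally, for $|z|\le Cu$,

$$H(u,z)\le P(u)+\int(2\wedge Cuy)\,\nu_2(dy)=o(u)$$

by Lemma 6.2 and dominated convergence. So $f(u)=o(u)$.

**3.** Use $S_\theta$ and $\delta_n$ from Section 5.2, and let $B=\bigcup_{n\ge2}(\delta_n,2\delta_n]$. Let $\nu$ be the sum of three measures: the image of $S_{\gamma_2}|_B$ under $y\mapsto(y^{1/m},y)$, and the images of $S_{\gamma_2}|_{B^c}$ under $y\mapsto(y^{1/m},0)$ and $y\mapsto(0,y)$. Then $\nu_1=S_{\gamma_1}$ and $\nu_2=S_{\gamma_2}$.

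Since $\rho=b_X=0$, we have $\zeta=cu^m$ with $c>0$. The substitution $t=u^my$ gives

$$u^{-\alpha}\int_0^\Delta D(u,\zeta K(s))\,ds=\int_{u^mB}(1-\cos t^{1/m})\Big[\int_0^\Delta(1-e^{-cK(s)t})\,ds\Big]\frac{\gamma_2\,dt}{t^{1+\gamma_2}}.$$

The integrand does not depend on $u$. It is nonnegative, integrable on $(0,\infty)$ and positive on $(1,2]$.

Along $u^m=1/\delta_n$, the set $u^mB$ contains $(1,2]$, so the integral stays bounded away from zero. Along $u^m=(\delta_n\delta_{n+1})^{-1/2}$, this set eventually avoids every compact subset of $(0,\infty)$, so the integral tends to zero. The remaining terms of (12) sum to $\tau_1u+(A_1+A_2+o(1))u^\alpha$, and the claim follows. $\square$

## 6 Auxiliary results

**Lemma 6.1.** *Assume (AN2) and (AM). Let $0<p\le\gamma_2$ and $p\ge\gamma_2-\chi_2$. In each sector $|\operatorname{Im}z|\le M\operatorname{Re}z$ there is a constant $C$ such that*

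$$\big|\Phi(z)-\beta_{0,2}\Gamma(1-\gamma_2)z^{\gamma_2}\big|\le C|z|^p .$$

*In particular, taking $p=\gamma_2$, we have $|\Phi(z)|\le C'|z|^{\gamma_2}$ in the sector.*

*Proof.* Let $T(y)=\nu_2((y,\infty))$. There is $C_1$ with $|T(y)-\beta_{0,2}y^{-\gamma_2}|\le C_1y^{-p}$ for all $y>0$. Near zero this follows from (AN2), and elsewhere from $T(y)\le\mu/y$. By Fubini's theorem, $\Phi(z)=z\int_0^\infty e^{-zy}T(y)\,dy$. The term $\beta_{0,2}y^{-\gamma_2}$ contributes $\beta_{0,2}\Gamma(1-\gamma_2)z^{\gamma_2}$. The rest is at most $C_1\Gamma(1-p)|z|(\operatorname{Re}z)^{p-1}$ in modulus. $\square$

**Lemma 6.2.** *Under (AN1),*

$$P(u)=\beta_{0,1}d(\gamma_1)u^{\gamma_1}+O\big(u^{\gamma_1-\chi_1}+u^{\gamma_1/(2+\chi_1)}\big),$$

*where $d(\gamma)=\int_0^\infty t^{-\gamma}\sin t\,dt=\pi/\big(2\Gamma(\gamma)\sin(\pi\gamma/2)\big)>0$.*

*Proof.* Drop the index $1$, and put $G(t)=\nu_1(|x|>t)$ and $\delta=u^{-1/(2+\chi)}$. Replacing $|x|$ by $|x|\wedge\delta$ in the definition of $P$ changes it by at most $2G(\delta)$. Fubini's theorem then gives

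$$P(u)=u\int_0^\delta G(t)\sin(ut)\,dt+O(\delta^{-\gamma}).$$

Insert $G(t)=\beta_0t^{-\gamma}+\beta_1t^{\chi-\gamma}+O(t^{1+\chi-\gamma})$. For $L\ge1$, the second mean value theorem yields

$$\int_0^Lt^{-\gamma}\sin t\,dt=d(\gamma)+O(L^{-\gamma}),\qquad\int_0^Lt^{\chi-\gamma}\sin t\,dt=O(1+L^{\chi-\gamma}).$$

With $L=u\delta$, the three terms of $G$ therefore contribute

$$\beta_0d(\gamma)u^\gamma+O(\delta^{-\gamma}),\qquad O(u^{\gamma-\chi}+\delta^{\chi-\gamma}),\qquad O(u\delta^{2+\chi-\gamma}).$$

Finally, $\delta^{\chi-\gamma}\le\delta^{-\gamma}=u\delta^{2+\chi-\gamma}=u^{\gamma/(2+\chi)}$. $\square$
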